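\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\rmax}{r_{\max}}
\begin{document}

\title{A neural dissimilarity index that determines label-blind oddball search time up to a logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How should the time taken to find an oddball image depend on the firing rates evoked by the oddball and the distractor? Existing decision-theoretic indices describe the limit of vanishing error probability. We take up the question at a fixed error tolerance and a fixed number of locations, for any number of independent Poisson neurons. The observer is label-blind: it has no prior knowledge of which neuron prefers which image. We define an explicit index $\D$ from the Hellinger distance between two expected histograms of spike counts. For every pair of rate vectors, the least expected decision time of a reliable policy on that pair lies, up to constants, between $1/(\D\log(2+n))$ and $1/\D$. Here $n$ is essentially the number of neurons that fire in time $1/\D$. Both ends are attained. The logarithm is absent when the mean count of each neuron in that time is bounded, and for large populations we obtain a closed form. Indices that are sums over neurons, such as the $L^1$ distance and relative entropy, can be off by the square root of the population size. The same index gives, within one logarithm, the instance-optimal sample complexity of symmetric closeness testing and classification for every pair of distributions on a finite alphabet. The main step is a total variation bound for shuffled Poisson counts that places no restriction on the rates.
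\end{abstract}

\section{Introduction}
Here are two search tasks, described only by what the neurons do. A display has $W$ images, of which one is odd. An observer who looks at an image receives spike trains from $d$ neurons. In Task 1, every neuron fires at rate $2$ to the oddball and at rate $1$ to a distractor. In Task 2, half the neurons behave in this way, and the other half have the two rates interchanged. Which task is easier?

The $L^1$ distance between the two rate vectors is $d$ in both tasks. Yet they are very different for an observer who has never seen the images. In Task 1 it is enough to count all the spikes, and time of order $1/d$ suffices. In Task 2 the totals are useless. Nothing is learnt until some neuron has fired twice, and this takes time of order $1/\sqrt d$.

Sripati and Olson \cite{SO} found that the speed of human oddball search is strongly correlated with the $L^1$ distance between firing rate vectors in monkey inferotemporal cortex. Vaidhiyan, Arun and Sundaresan \cite{VAS} asked which function of the rate vectors $p$ and $q$ ought, on decision-theoretic grounds, to satisfy
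\begin{equation}\label{eq:law}
(\text{decision time})\cdot\textsf{diff}(p,q)=\text{constant}.
\end{equation}
They derived an index for an observer who knows the two images, in the limit of vanishing error probability. They also pointed out that the subjects had to learn the images during the trial. The two tasks show that learning can dominate the decision time when the population is large and the error tolerance is moderate. This suggests the following question.
\begin{quotation}
The error tolerance is fixed, the population is arbitrary, and the observer does not know which neuron prefers which image. Which function of $p$ and $q$ governs the least possible decision time?
\end{quotation}
An observer of this kind sees the data with the neuron labels shuffled. Its likelihood is a sum over $d!$ matchings. We show that this sum can be replaced by an expected histogram, at the price of one logarithm in the observation time, and that the price cannot be lowered.

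\paragraph*{Prior work}
The analysis in \cite{VAS} builds on Chernoff's sequential design of experiments \cite{Ch}. Unknown rates were treated by Vaidhiyan and Sundaresan \cite{VS}, and exponential families by Prabhu et al.\ \cite{PBGS}. Lambez and Cohen \cite{LC} gave search policies with bounded expected switching cost. All these works fix the model and send the error probability to zero.

At fixed error, the closest work is in distribution testing. The worst-case complexity of closeness testing at a given $L^1$ distance is known \cite{CDVV}. For individual pairs, Acharya et al.\ \cite{A11,A12} introduced as a benchmark the number $n$ of samples needed by the best symmetric test that knows the two distributions. They gave a single test that uses $\tilde O(n^{3/2})$ samples, and showed that a single test must sometimes use $\tilde\Omega(n^{7/6})$. When one distribution is uniform, Blanc, Canonne and Waingarten \cite{BCW} matched the benchmark up to polylogarithmic factors, by a reduction to Poisson mixtures. For arbitrary pairs, we know of no earlier formula for the benchmark that is accurate to better than a polynomial factor.

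Valiant's ``wishful thinking'' theorem \cite{Val}, which rests on Roos's Poisson approximation \cite{Roos}, compares unlabelled samples through their expected histograms. It requires every symbol to have a small expected count. Han and Niles-Weed \cite{HN} compare permutation mixtures with their i.i.d.\ counterparts, with bounds that grow with the $\chi^2$ capacity of the family. Neither result covers arbitrary rates at the accuracy needed here. Linear statistics of the histogram are known to be nearly minimax for many symmetric properties \cite{VV}; our statements concern each pair separately. We borrow from local moment matching \cite{HJW} the use of a pilot sample to localise rates, and of local moments of logarithmic degree.

\paragraph*{Our contribution}
The neurons are independent Poisson processes, and $W\ge3$ and the error tolerance $\alpha\le1/2$ are fixed.
\begin{itemize}
\item We define an index $\D(p,q)$ in (\ref{eq:D}). For every $d$ and every $p\ne q$, the least expected time $T(p,q)$ of a reliable label-blind policy on the pair $(p,q)$ satisfies
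\[
\frac{c}{\D\log(2+\min\{d,\|p+q\|_1/\D\})}\le T(p,q)\le\frac C{\D}
\]
(Theorem \ref{thm:main}). The policy that attains the upper bound is reliable on all pairs, but is tuned to $(p,q)$ up to relabelling.
\item We show that the logarithm is necessary for this index (Theorem \ref{thm:sharp}). On some pairs, a readout that multiplies the responses of different neurons succeeds a logarithmic factor sooner than any additive readout attains a constant signal-to-noise ratio.
\item We remove the logarithm when mean counts are bounded, and give a three-term formula for large populations (Corollary \ref{cor:large}).
\item We evaluate the benchmarks of \cite{A12} and \cite{BCW} to within one logarithm on every instance (Corollary \ref{cor:iid}).
\end{itemize}
The main tool is an exact interpolation identity for shuffled product measures (Lemma \ref{lem:newton}).

\paragraph*{Organisation}
Section \ref{sec:abs} studies the comparison of two unlabelled samples. Section \ref{sec:search} reduces visual search to that comparison. Section \ref{sec:index} states the main theorem and its consequences, and Section \ref{sec:disc} discusses its limits. The longer proofs are in the appendices.

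\section{The Profile Abstraction}\label{sec:abs}
\subsection{The Model}
\subsubsection{Profiles and histograms}
Fix distinct $p,q\in[0,\infty)^d$. Write $r=p+q$, $\Delta=p-q$ and $\rmax=\max_m r_m$. Neurons with $r_m=0$ play no role and are discarded. For $t>0$, define two laws for the pair of counts $(X_m,Y_m)\in\mathcal X=\mathbb Z_+^2$:
\[
P_m^t=\Poi(tp_m)\otimes\Poi(tq_m),\qquad Q_m^t=\Poi(tr_m/2)\otimes\Poi(tr_m/2).
\]
Think of the two counts as spikes of two colours. Recolouring every spike by a fair coin turns $P^t_m$ into $Q^t_m$. The total $X_m+Y_m$ has the same law under both.

The \emph{profile} is the multiset $\{(X_m,Y_m):m\le d\}$. Let $V(t)$ be the total variation distance between its laws under $\bigotimes_mP_m^t$ and $\bigotimes_mQ_m^t$, and put
\[
t_*=\inf\{t:V(t)\ge1/12\}.
\]
The \emph{expected histograms} are $\Lambda_1^t=\sum_mP_m^t$ and $\Lambda_0^t=\sum_mQ_m^t$. For finite measures, let $\dH^2(\mu,\mu')=\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2$. We define
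\begin{equation}\label{eq:D}
H(t)=\dH^2(\Lambda_1^t,\Lambda_0^t),\qquad \D=\D(p,q)=\sup_{t>0}\frac{\min\{1,H(t)\}}{t}.
\end{equation}
We shall also need
\[
n(t)=\sum_m\min\{1,tr_m\},\qquad n_*=n(1/\D)\le\min\{d,\|r\|_1/\D\}.
\]
Up to a constant factor, $n(t)$ is the expected number of neurons that fire by time $t$.

\subsubsection{Elementary facts}
We write $\|\mu\|$ for the $\ell^1$ norm of a signed measure. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $d$, $p$ or $q$.
\begin{enumerate}
\item[(F1)] By \emph{processing} we mean applying one Markov kernel, independently, to the data of each neuron. Examples are thinning, recolouring, and splitting a sample into independent samples of shorter durations. Processing increases neither the distance between profile laws nor the Hellinger distance between expected histograms. In particular, $V$ and $H$ are nondecreasing.
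\item[(F2)] We have $\dH^2\le\sum(\mu-\mu')^2/(\mu+\mu')\le2\dH^2$ and $\dH^2\le\|\mu-\mu'\|$. By Cauchy--Schwarz,
\[
\Big(\sum f\,(\mu-\mu')\Big)^2\le2\dH^2(\mu,\mu')\sum f^2(\mu+\mu').
\]
Both $\dH^2(\mu,\mu')$ and its upper bound $\sum(\mu-\mu')^2/\mu'$ are subadditive in the pair $(\mu,\mu')$.
\item[(F3)] If $K\sim\Poi(\theta)$ and $y\ge1$, then $\Pr(|\sqrt K-\sqrt\theta|>y)\le16\min\{1,\theta\}e^{-y^2}$. Indeed, the Chernoff bound gives $2e^{-y^2}$ for all $\theta$. If $\theta<1$, the event forces $K\ge k:=\lfloor y^2\rfloor+1$, which has probability at most $\theta/k!\le\theta e^{e-k}$.
\item[(F4)] Let $\Poi_\theta(x)=e^{-\theta}\theta^x/x!$ for complex $\theta$. For $\nu>0$,
\[
\sum_x\frac{\Poi_\theta(x)\Poi_{\theta'}(x)}{\Poi_\nu(x)}=\exp\frac{(\theta-\nu)(\theta'-\nu)}{\nu}.
\]
\end{enumerate}
The two histograms give different sums to the function $(x_1-x_2)^2$, so $\D>0$. Subadditivity and the bound $\dH^2(P_m^t,Q_m^t)\le t\Delta_m^2/r_m$ give
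\begin{equation}\label{eq:L1}
\D\le\sum_m\Delta_m^2/r_m\le\|p-q\|_1 .
\end{equation}

\subsection{Results on the Model}
\subsubsection{The converse}
Our central result says that profiles are indistinguishable whenever the expected histograms are close at a slightly longer duration.
\begin{thm}\label{thm:conv}
(a) For each $\eta>0$ there are $c\in(0,1)$ and $C\ge2$, depending only on $\eta$, with the following property. If $H(s)\le c$ for some $s\ge Ct\log(2+n(t))$, then $V(t)\le\eta$.

(b) If $t\rmax\le1/2$, then $V(t)\le C(\sqrt{H(t)}+t\rmax)$ for an absolute constant $C$.
\end{thm}

See Appendix \ref{app:conv} for a proof. Part (b) is a form of the low-count bound of \cite{Roos,Val}. The difficulty in part (a) is that the rates may occupy polynomially many distinguishable levels. Even a small approximation error at each level is then too much, and exact cancellations between neurons have to be preserved.

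\subsubsection{Achievability}
\begin{proposition}\label{prop:ach}
We have $t_*\le17/\D$.
\end{proposition}
\begin{IEEEproof}
Fix $t$. Let $f=(\Lambda_1^t-\Lambda_0^t)/(\Lambda_1^t+\Lambda_0^t)$ and $\Gamma=\sum f^2(\Lambda_1^t+\Lambda_0^t)\ge H(t)$. The means of $\sum_mf(X_m,Y_m)$ under the two laws differ by $\Gamma$, and both variances are at most $\Gamma$. Split a sample of duration $kt$ into $k=\lceil16/H(t)\rceil$ independent samples, add the $k$ statistics, and threshold midway between the means. By Chebyshev's inequality each error probability is at most $1/4$. Hence $V(kt)\ge1/2$ and $t_*\le17t/\min\{1,H(t)\}$. Take the infimum over $t$.
\end{IEEEproof}

\begin{corollary}\label{cor:tstar}
For an absolute constant $c$,
\[
\frac{c}{\D\,\min\{\log(2+n_*),\,1+\rmax/\D\}}\le t_*\le\frac{17}{\D}.
\]
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:D}), $H(s)\le s\D$ whenever $s\D<1$. Apply Theorem \ref{thm:conv}(a) with $\eta=1/13$, $s=c/\D$ and $t=s/(C\log(2+n_*))$. Since $t\le1/\D$, we have $n(t)\le n_*$, and so $t_*\ge t$. Next apply part (b) with $t$ a small multiple of $1/(\D+\rmax)$. The upper bound is Proposition \ref{prop:ach}.
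\end{IEEEproof}

\subsubsection{The logarithm is necessary}
Call $\sum_mf(X_m,Y_m)$, with $f$ bounded, an \emph{additive readout}. The proof of Proposition \ref{prop:ach} uses only such readouts. They can be strictly suboptimal.

\begin{thm}\label{thm:sharp}
There is a sequence of pairs of probability vectors, with $d\to\infty$ and $\D\ge d^{-C}$, for which
\[
t_*\le\frac{C}{\D\log d}.
\]
Along this sequence, at all durations up to $ct_*\log d$, the two means of any additive readout differ by at most $o(1)$ times its standard deviation under $\bigotimes_mQ_m$, uniformly over readouts.
\end{thm}

See Appendix \ref{app:sharp} for a proof.

\section{Back to Visual Search}\label{sec:search}
There are $W\ge3$ locations. Under hypothesis $i$, the image at location $i$ evokes the rate vector $p$, and all other images evoke $q$. A policy makes a sequence of fixations. It chooses the location and duration of each from the past observations, possibly at random. During a fixation it sees $d$ independent Poisson spike trains with the corresponding rates. It eventually stops, after total time $\tau$, and declares a location.

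The observer is \emph{label-blind}: before the trial, the neurons are relabelled by a hidden, uniformly random permutation, which then stays fixed. Let $\Pi(\alpha)$ be the set of policies that, for every $p\ne q$ and every $i$, stop and declare $i$ with probability at least $1-\alpha$ under hypothesis $i$. Define
\[
T(p,q)=\inf_{\pi\in\Pi(\alpha)}\ \max_i\ E_i^{p,q}[\tau].
\]
This is the instance-wise optimum studied in \cite{VS}, but at fixed $\alpha$ and with shuffled labels. Without the shuffle, the infimum would select a policy with the template $(p,q)$ built in, and there would be nothing to learn.

\begin{proposition}\label{prop:red}
Let $W\ge3$ and $0<\alpha\le1/2$. For an absolute constant $C$,
\[
\frac{t_*}{12W}\le T(p,q)\le CW\log(W/\alpha)\,t_* .
\]
The lower bound holds even for policies that are required to be reliable only on $(p,q)$. The upper bound is attained by a policy that makes at most $2W$ fixations on average on $(p,q)$.
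\end{proposition}

See Appendix \ref{app:red} for a proof. If each change of location costs at most $g_{\max}$, as in \cite{VAS}, the expected total cost of this policy rises by at most $2Wg_{\max}$.

\section{Proposal for a Neuronal Dissimilarity Index}\label{sec:index}
We propose $\textsf{diff}(p,q)=\D(p,q)$. Corollary \ref{cor:tstar} and Proposition \ref{prop:red} give the following version of (\ref{eq:law}).

\begin{thm}\label{thm:main}
Fix $W\ge3$ and $0<\alpha\le1/2$. There are constants $c,C$, depending only on $W$ and $\alpha$, such that for every $d$ and all distinct $p,q\in[0,\infty)^d$,
\[
\frac{c}{\min\{\log(2+n_*),\ 1+\rmax/\D\}}\ \le\ T(p,q)\cdot\D(p,q)\ \le\ C.
\]
\end{thm}

The product is of order $1/\log(2+n_*)$, with $n_*\to\infty$, on the pairs of Theorem \ref{thm:sharp}. It is of order $1$, again with $n_*\to\infty$, in Task 2, as we now show.

\subsection{Large populations}
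For $1\le s\le k$, put
\[
\kappa_{k,s}=\left[\frac{\big(\sum_mr_m^{k-s}\Delta_m^s\big)^2}{k!\sum_mr_m^k}\right]^{1/k},\qquad\kappa=\max_{k,s}\kappa_{k,s}.
\]
The maximum exists because $\kappa_{2,2}>0$ and $\kappa_{k,s}\le\|r\|_k/(k!)^{1/k}\to0$. The term $\kappa_{k,s}$ measures the evidence carried by $k$ spikes from a single neuron.

\begin{proposition}\label{prop:kappa}
For an absolute constant $C$, we have $\tfrac18\kappa\,e^{-2\rmax/\kappa}\le\D\le C(\kappa+\rmax)$.
\end{proposition}

See Appendix \ref{app:kappa} for a proof. Usually only $k\le2$ matters. Define
\begin{equation}\label{eq:Dhat}
\widehat\D=\frac{(\|p\|_1-\|q\|_1)^2}{\|p+q\|_1}+\frac{\big|\|p\|_2^2-\|q\|_2^2\big|}{\|p+q\|_2}+\frac{\|p-q\|_2^2}{\|p+q\|_2}.
\end{equation}

\begin{corollary}\label{cor:large}
Fix $a\ge1$. If $\rmax\le a\kappa$, then $T\asymp1/\D\asymp1/\kappa$. If $\|r\|_3\le a\widehat\D$, then $T\asymp1/\D\asymp1/\widehat\D$. The implied constants depend only on $W$, $\alpha$ and $a$.
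\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem \ref{thm:main} and Proposition \ref{prop:kappa}. For the second, $\widehat\D=\kappa_{1,1}+\sqrt2(\kappa_{2,1}+\kappa_{2,2})$, and $\kappa_{k,s}\le\|r\|_3$ for $k\ge3$. Hence $\widehat\D/4\le\kappa\le a\widehat\D$ and $\rmax\le\|r\|_3\le4a\kappa$.
\end{IEEEproof}

Suppose the rates are bounded and the mean square of $\Delta_m$ is bounded below. Then $\|r\|_3=O(d^{1/3})$, while $\widehat\D$ is at least of order $\sqrt d$, so the second condition holds. The three terms of (\ref{eq:Dhat}) are a difference in total activity, a difference in concentration of activity, and a normalised squared Euclidean distance.

In particular, $T\asymp1/d$ in Task 1 and $T\asymp1/\sqrt d$ in Task 2. Now take any index of the form $\sum_m\phi(p_m,q_m)$ with $\phi\ge0$ and $\phi(2,1)>0$. Its value in Task 2 is at least half its value in Task 1. The left side of (\ref{eq:law}) therefore differs between the tasks by a factor of at least $c\sqrt d$. The same holds for all four indices compared in \cite{VAS}, since each has the same order in the two tasks.

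\subsection{Testing from i.i.d.\ samples}
Let $p\neq q$ be probability vectors. A procedure is \emph{symmetric} if it is invariant under relabelling of the alphabet. It may depend on $p$ and $q$. Consider the least number of samples per sequence with which a symmetric procedure can solve each of the following problems with error probability at most $1/3$.
\begin{itemize}
\item \emph{Closeness} \cite{A11,A12}: decide whether two sequences come from $(p,q)$ or from a common, arbitrary distribution.
\item \emph{Classification} \cite{A12}: given training sequences from $p$ and from $q$, decide which of the two generated a third sequence.
\item \emph{Uniformity} \cite{BCW}, when $q$ is uniform: decide whether one sequence comes from $p$ or from $q$.
\end{itemize}

\begin{corollary}\label{cor:iid}
Each of these sample complexities lies between $c/\big(\D\log(2+\min\{d,1/\D\})\big)$ and $C/\D$, for absolute constants $c,C$. For closeness and classification, the logarithm cannot be replaced by a function of smaller order.
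\end{corollary}
\begin{IEEEproof}
By Corollary \ref{cor:tstar} and Theorem \ref{thm:sharp}, it suffices to show that each complexity is of order $t_*$. Since $V(t)\le2t$, we have $t_*\ge1/24$. So we may pass between fixed and Poisson sample sizes at the cost of a constant factor and of $0.01$ in error probability.

A bounded number of the trials in Appendix \ref{app:red} gives a symmetric closeness test with small error, using $O(t_*)$ samples. For classification, apply it to the first and third sequences. For uniformity, apply it to the given sequence and a simulated uniform one.

Conversely, suppose that $n$ samples suffice. For closeness, take the common distribution to be $r/2$. In each problem, the two situations to be distinguished are tuples of at most three samples, each from $p$, $q$ or $r/2$. The Poisson version of either tuple can be obtained by processing $\bigotimes_mP_m^{Cn}$. Applied to $\bigotimes_mQ_m^{Cn}$, the two processings give the same law. The triangle inequality yields $2V(Cn)\ge1/3-0.02$, so $t_*\le Cn$.
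\end{IEEEproof}

\section{Discussion}\label{sec:disc}
For label-blind observers of independent Poisson neurons, the relation (\ref{eq:law}) holds with the index $\D$ up to a logarithmic factor, and up to a constant factor when mean counts are bounded. By (\ref{eq:L1}), the $L^1$ distance is always an upper bound on $\D$. The two can be far apart, because the $L^1$ distance does not account for the time needed to discover which neurons are informative.

The result has several limits. The quantity $T(p,q)$ is an optimum for each pair separately, and the lower bound of \cite{A12} shows that one test cannot be expected to attain such a benchmark on all pairs at once. We have not found an explicit index that is accurate to a constant factor on every pair. Our constants depend on $\alpha$ and $W$, so the transition to the small-error regime of \cite{VS} is not described.

Finally, we have not tested $\D$ against behavioural data. The model makes one prediction that is simple to examine. Among unfamiliar image pairs with the same $L^1$ distance, those whose rate differences mostly share a sign should be found faster than those whose differences cancel.

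\appendices
\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Fix $t$ and drop it from $P_m^t$ and $Q_m^t$. Write $\lambda_m=tr_m$ and $G_m=P_m-Q_m$.

\subsection{Scores for shuffled measures}
We multiply signed measures on multisets by convolution: the product of two point masses is the point mass at the union. A measure on $\mathcal X$ is regarded as a measure on one-element multisets. This product is commutative, and the two profile laws are $\prod_mP_m$ and $\prod_mQ_m$. For $0<u<1$, put
\[
R_m=(1-u)Q_m+uP_m,\qquad S_m=G_m\prod_{n\ne m}R_n .
\]
The derivative of $\prod_mR_m$ in $u$ is $\sum_mS_m$. Hence
\begin{equation}\label{eq:path}
2V(t)\le\int_0^1\Big\|\sum_mS_m\Big\|\,du .
\end{equation}

Fix $u$, and let $x_1,\dots,x_d$ be independent with laws $R_1,\dots,R_d$. We call $\sigma(x_1,\dots,x_d)$ a \emph{score} for the signed measure $\mathcal E\mapsto E[\sigma\,1\{\text{profile}\in\mathcal E\}]$. That measure has norm at most $(E\sigma^2)^{1/2}$. For distinct $n_1,\dots,n_k$, the measure
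\[
g_1\cdots g_k\prod_{n\notin\{n_1,\dots,n_k\}}R_n\quad\text{has the score}\quad\prod_{i=1}^k\frac{g_i(x_{n_i})}{R_{n_i}(x_{n_i})}.
\]
We say that $g_i$ is placed in \emph{slot} $n_i$. By commutativity, the factors may be assigned to the vacant slots in any order. If every $g_i$ has total mass zero, the score has mean zero in each variable separately. Scores of this kind that use different sets of slots are orthogonal. We write $\|g\|_n^2=\sum_x|g(x)|^2/R_n(x)$.

\begin{lemma}\label{lem:newton}
Let $B$ be a set of $N$ neurons with real weights $w_m$. For a tuple $\mathbf n=(n_1,\dots,n_k)$ of distinct elements of $B$, let
\[
A_{\mathbf n}=\sum_{m\in B}w_m\,(R_{n_1}-R_m)\otimes\dots\otimes(R_{n_{k-1}}-R_m)\otimes G_m ,
\]
and let $\|A_{\mathbf n}\|_{\mathbf n}^2=\sum A_{\mathbf n}^2/(R_{n_1}\otimes\dots\otimes R_{n_k})$. Then $\sum_{m\in B}w_mS_m$ has a mean-zero score $\sigma$, depending only on $(x_n)_{n\in B}$, with
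\[
E\sigma^2\le\sum_{k=1}^N\binom Nk^{-1}\max_{\mathbf n\text{ of length }k}\|A_{\mathbf n}\|_{\mathbf n}^2 .
\]
\end{lemma}
\begin{IEEEproof}
For commuting indeterminates, telescoping gives
\[
\prod_{i\le N}y_i-\prod_{i\le N}(y_i-y)=y\sum_{k=1}^N\prod_{i<k}(y_i-y)\prod_{i>k}y_i .
\]
Set $y$ equal to one of the $y_i$ and cancel it. The result is a polynomial identity, namely Newton's interpolation series for $1/y$ with denominators cleared. Thus, for any ordering $n_1,\dots,n_N$ of $B$ and any $m\in B$,
\[
\prod_{n\in B\setminus\{m\}}R_n=\sum_{k=1}^N\prod_{i<k}(R_{n_i}-R_m)\prod_{i>k}R_{n_i}.
\]
Multiply by $w_mG_m\prod_{n\notin B}R_n$ and sum over $m$. The $k$th term has the score obtained by placing $A_{(n_1,\dots,n_k)}$ in the slots $n_1,\dots,n_k$. Every tensor factor has mass zero.

Now average over all orderings. This gives the score $\sigma=\sum_k\binom Nk^{-1}\sum_{I\subseteq B,|I|=k}\sigma_I$, where $\sigma_I$ is the average of the scores belonging to the orderings of $I$. The $\sigma_I$ are orthogonal, and $E\sigma_I^2\le\max_{\mathbf n}\|A_{\mathbf n}\|_{\mathbf n}^2$.
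\end{IEEEproof}

Neurons that rarely fire need a different placement.

\begin{lemma}\label{lem:light}
Suppose that $\lambda_m\le\delta\le1/2$ and $0\le w_m\le1$ for all $m\in B$. With $v=\min\{u,1-u\}$,
\[
\Big\|\sum_{m\in B}w_mS_m\Big\|\le v^{-1/2}\Big[2\,\dH\Big(\sum_Bw_mP_m,\sum_Bw_mQ_m\Big)+15\,\delta\Big].
\]
\end{lemma}
\begin{IEEEproof}
All neuron indices range over $B$, except in the products of the $R_i$. Let $U_n=P_n+Q_n$, $U=\sum_nU_n$, $\omega_n=U_n/U$ and $\bar G=\sum_mw_mG_m$. Write $e_x$ for the point mass at $x$, and $0$ for $(0,0)$. Define
\[
g_{mn}=w_m\sum_{x\ne0}G_m(x)\,\omega_n(x)\,(e_x-e_0),\qquad\eta_n=R_n-e_0 .
\]
These have mass zero, and $\sum_ng_{mn}=w_mG_m$. Also $\|\eta_n\|_n^2=e^{\lambda_n}-1\le2\delta$. We have $R_n\ge vU_n$ and $R_n(0)\ge1/2$. For any $g$ of mass zero, Cauchy--Schwarz applied to $g(0)=-\sum_{x\ne0}g(x)$ therefore gives
\begin{equation}\label{eq:zero}
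\|g\|_n^2\le\frac1{R_n(0)}\sum_{x\ne0}\frac{g(x)^2}{R_n(x)}\le\frac2v\sum_{x\ne0}\frac{g(x)^2}{U_n(x)} .
\end{equation}
For $m\ne n$, substitute $R_n=R_m+\eta_n-\eta_m$ to get
\[
g_{mn}\prod_{i\ne m}R_i=g_{mn}\prod_{i\ne n}R_i+g_{mn}\eta_n\prod_{i\ne m,n}R_i-g_{mn}\eta_m\prod_{i\ne m,n}R_i .
\]
For $m=n$, keep only the first term. Summing over $m$ and $n$ splits $\sum_mw_mS_m$ into three parts.

In the first part, place $\sum_mg_{mn}$ in slot $n$. By (\ref{eq:zero}) and (F2), the score has second moment at most
\[
\frac2v\sum_x\frac{\bar G(x)^2}{U(x)}\le\frac4v\,\dH^2\Big(\sum_Bw_mP_m,\sum_Bw_mQ_m\Big).
\]
In the second part, place $g_{mn}$ in slot $m$ and $\eta_n$ in slot $n$. In the third, place $g_{mn}$ in slot $n$ and $\eta_m$ in slot $m$. Since $|G_m|\le U_m$, (\ref{eq:zero}) bounds both $\sum_{m,n}\|g_{mn}\|_m^2$ and $\sum_{m,n}\|g_{mn}\|_n^2$ by
\[
\frac2v\sum_{x\ne0}\frac{\sum_nU_n(x)^2}{U(x)}\le\frac2v\sum_{x\ne0}\max_nU_n(x)\le\frac4v(e^{2\delta}-1)\le\frac{14\delta}v .
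\]
In each part, a given pair of slots is used by two terms. So each of these two scores has second moment at most $2\cdot(14\delta/v)\cdot2\delta=56\delta^2/v$. Add the three square roots.
\end{IEEEproof}

Part (b) of the theorem follows from (\ref{eq:path}) and Lemma \ref{lem:light} with all weights equal to $1$, because $v^{-1/2}$ is integrable in $u$.

\subsection{Proof of part (a)}
Let $h\le10^{-4}$ be a constant to be chosen. Put
\[
\ell=\lceil C_0\log(2+n(t))\rceil,\qquad L=\ell/h^2,\qquad\epsilon=16L\,n(t)\,e^{-\ell}.
\]
For fixed $h$, a large $C_0$ makes $\epsilon$ and $e^{-\ell}$ as small as we wish, uniformly in $n(t)$. Since $H$ is nondecreasing, we may take $s=2Lt$. We assume $H(s)\le1/4$.

\emph{Step 1: no neuron has a large contrast.} Let $\mathcal E=\{x:|\sqrt{x_1}-\sqrt{x_2}|>2\sqrt\ell\}$. By (F3), $\Lambda_0^s(\mathcal E)\le2\epsilon$. If $\sqrt s\,|\sqrt{p_m}-\sqrt{q_m}|>4\sqrt\ell$ for some $m$, then (F3) also gives $\Lambda_1^s(\mathcal E)\ge1-32e^{-\ell}$. This is incompatible with $H(s)\le1/4$. Hence
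\begin{equation}\label{eq:contrast}
|\sqrt{tp_m}-\sqrt{tq_m}|\le3h\quad\text{for all }m.
\end{equation}

\emph{Step 2: soft windows.} Split each neuron's sample of duration $s$ into a pilot of duration $Lt$ and $\ell$ replicas of duration $t/h^2$. The pilot total $K_m$ is $\Poi(L\lambda_m)$ under both laws. Its \emph{class} is $j=\lfloor h^{-1}\sqrt{K_m/L}\rfloor$ if this is at least $30$, and is $0$ otherwise. Call the pilot \emph{accurate} if $|\sqrt{K_m/L}-\sqrt{\lambda_m}|\le h$.

Let $w_{jm}$ be the probability that the pilot of neuron $m$ is accurate and has class $j$. By (F3),
\begin{equation}\label{eq:leak}
\sum_m\Big(1-\sum_jw_{jm}\Big)\le\epsilon .
\end{equation}
The weights $w_{jm}$ vanish outside the windows
\[
B_0=\{m:\sqrt{\lambda_m}\le31h\},\qquad B_j=\{m:(j-1)h\le\sqrt{\lambda_m}\le(j+2)h\}\quad(j\ge30).
\]

Let $\tilde P_m$ and $\tilde Q_m$ be the two joint laws of the replicas of neuron $m$. Put
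\[
\mu_j^1=\sum_mw_{jm}\tilde P_m,\qquad\mu_j^0=\sum_mw_{jm}\tilde Q_m,\qquad\gamma_j=\dH(\mu_j^1,\mu_j^0).
\]
Had we kept the inaccurate pilots, $(\mu_j^1)_j$ and $(\mu_j^0)_j$ would be the images of $\Lambda_1^s$ and $\Lambda_0^s$ under one kernel. Deleting mass $\epsilon$ moves a measure by at most $\sqrt\epsilon$ in $\dH$. Therefore
\begin{equation}\label{eq:gamma}
\Big(\sum_j\gamma_j^2\Big)^{1/2}\le\gamma:=\sqrt{H(s)}+2\sqrt\epsilon .
\end{equation}

\emph{Step 3: local moments.} Fix $j\ge30$ with $N=|B_j|\ge1$, and let $\nu=(jh)^2/2$. For $m\in B_j$, let $\theta$ be any of $tp_m$, $tq_m$ and $\lambda_m/2$. By (\ref{eq:contrast}), $|\sqrt\theta-\sqrt\nu|\le5h\le\sqrt\nu/4$. Hence
\begin{equation}\label{eq:coord}
\nu/2\le\theta\le2\nu,\qquad|\theta-\nu|/\sqrt\nu\le12h .
\end{equation}
For $\zeta\in\mathbb C^2$, let $P(\zeta)=\Poi_{\nu+\sqrt\nu\zeta_1}\otimes\Poi_{\nu+\sqrt\nu\zeta_2}$. Let $\zeta^\circ$ be the point with both coordinates equal to $(\zeta_1+\zeta_2)/2$. Then $P_m=P(\zeta_m)$ and $Q_m=P(\zeta_m^\circ)$ for a real point $\zeta_m$ with $\|\zeta_m\|_\infty\le12h$. For a multi-index $\mathbf i\in\mathbb Z_+^2$, define
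\[
M_{\mathbf i}=\sum_mw_{jm}\big(\zeta_m^{\mathbf i}-(\zeta_m^\circ)^{\mathbf i}\big).
\]

If $X\sim\Poi(\theta/h^2)$ is a count from one replica, then $(h^2X-\nu)/\sqrt\nu$ is unbiased for $(\theta-\nu)/\sqrt\nu$. By (\ref{eq:coord}), its second moment is at most $(13h)^2$. When $|\mathbf i|\le\ell$, multiply such estimators from $|\mathbf i|$ different replicas. The product $f$ satisfies $M_{\mathbf i}=\sum f(\mu_j^1-\mu_j^0)$. So (F2) gives the first of the bounds
\begin{equation}\label{eq:moments}
|M_{\mathbf i}|\le2\sqrt N\,\gamma_j\,(13h)^{|\mathbf i|}\quad(|\mathbf i|\le\ell),\qquad|M_{\mathbf i}|\le2N(13h)^{|\mathbf i|}\quad(\text{all }\mathbf i).
\end{equation}
The second is immediate from the definition.

\emph{Step 4: from moments to scores.} Let $\rho=1/50$, and consider the complex polydisc $\|\zeta\|_\infty\le\rho$. It contains every $\zeta_m$ with $m\in B_j$, and is mapped into itself by $\zeta\mapsto\zeta^\circ$. Let $n\in B_j$, and let $Z$ be $P_n$ or $Q_n$. By (F4) and (\ref{eq:coord}), on the polydisc,
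\[
\sum_x\frac{|P(\zeta)(x)-Z(x)|^2}{Z(x)}\le e^{16\rho^2}-1\le\frac1{144}.
\]
The triangle inequality and the convexity of $y\mapsto1/y$ give
\begin{equation}\label{eq:sixth}
\|P(\zeta)-P(\zeta')\|_n\le1/6\quad\text{for all $\zeta,\zeta'$ in the polydisc}.
\end{equation}

Put $R(\zeta)=(1-u)P(\zeta^\circ)+uP(\zeta)$. For a tuple $\mathbf n$ of length $k$ in $B_j$, define
\[
F(\zeta)=(R_{n_1}-R(\zeta))\otimes\dots\otimes(R_{n_{k-1}}-R(\zeta))\otimes(P(\zeta)-P(\zeta^\circ)).
\]
Every entry of $F$ is an entire function. By (\ref{eq:sixth}), $\|F(\zeta)\|_{\mathbf n}\le6^{-k}$ on the polydisc. By Cauchy's formula and Minkowski's inequality, the Taylor coefficients satisfy $\|F_{\mathbf i}\|_{\mathbf n}\le6^{-k}\rho^{-|\mathbf i|}$.

Since $F(\zeta^\circ)=0$, the tensor of Lemma \ref{lem:newton}, with weights $w_{jm}$, is
\[
A_{\mathbf n}=\sum_mw_{jm}\big(F(\zeta_m)-F(\zeta_m^\circ)\big)=\sum_{|\mathbf i|\ge1}M_{\mathbf i}F_{\mathbf i}.
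\]
There are $i+1$ multi-indices of degree $i$, and $13h/\rho\le1/8$. So (\ref{eq:moments}) gives
\[
\|A_{\mathbf n}\|_{\mathbf n}\le6^{-k}\big(\sqrt N\,\gamma_j+N4^{-\ell}\big).
\]
Now use $\binom Nk\ge N/k$ in Lemma \ref{lem:newton}. We find that $\sum_mw_{jm}S_m$ has a mean-zero score $\sigma_j$, depending only on the slots in $B_j$, with
\begin{equation}\label{eq:window}
E\sigma_j^2\le\sum_{k\ge1}2k\,36^{-k}\big(\gamma_j^2+N16^{-\ell}\big)\le\gamma_j^2+|B_j|\,16^{-\ell}.
\end{equation}

\emph{Step 5: summing the windows.} Among the windows with $j\ge30$, those whose indices agree modulo $4$ are disjoint, so their scores are independent. Every neuron in such a window has $\min\{1,\lambda_m\}\ge h^2$. Thus $\sum_{j\ge30}|B_j|\le4n(t)/h^2$. From (\ref{eq:gamma}) and (\ref{eq:window}),
\[
E\Big(\sum_{j\ge30}\sigma_j\Big)^2\le4\sum_{j\ge30}E\sigma_j^2\le4(\gamma^2+\epsilon).
\]
For $B_0$, apply Lemma \ref{lem:light} with $\delta=(31h)^2$. Thinning one replica down to duration $t$ shows that the Hellinger distance in that lemma is at most $\gamma_0\le\gamma$. The weight not assigned to any window contributes at most $2\epsilon$, by (\ref{eq:leak}) and $\|S_m\|\le2$. Altogether,
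\[
\Big\|\sum_mS_m\Big\|\le2\sqrt{\gamma^2+\epsilon}+v^{-1/2}\big(2\gamma+15(31h)^2\big)+2\epsilon .
\]
Integrating in (\ref{eq:path}) gives $V(t)\le C'(\sqrt{H(s)}+h^2+\sqrt\epsilon)$, where $C'$ is absolute. Given $\eta$, choose $h$, then $C_0$, then the bound $c$ on $H(s)$, so that each of the three terms contributes at most $\eta/3$. Finally, $s=2\ell t/h^2\le Ct\log(2+n(t))$ with $C$ depending only on $\eta$. \hfill\IEEEQEDclosed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
We use well-separated rate levels, as in the lower bound of \cite{A12}. At each level we place a cluster whose low-order moments vanish. Let $k$ be large, $J=10^{6k}$ and $\beta=10^{-2k}$. For $0\le m\le k$ and $1\le j\le J$, put
\[
z_m=m/k,\qquad c_m=(-1)^m\binom km2^{-k},\qquad\nu_j=(Jj)^2 .
\]
Then $\sum_m|c_m|=1$, and $\sum_mc_mz_m^i=0$ for $0\le i<k$. There are $d=(k+1)J$ neurons $(j,m)$, with rates defined by
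\[
t\,r_{jm}=\nu_j+z_m\sqrt{\nu_j},\qquad t\,\Delta_{jm}=\beta c_m\sqrt{\nu_j}.
\]
Choose $t$ so that $\|r\|_1=2$. Since $\sum_mc_m=0$, both $p$ and $q$ are probability vectors. Also $t\le d^5$ and $\log d\asymp k$.

\emph{A product readout succeeds at duration $t$.} Put
\[
a_{jm}=\frac{X_{jm}-Y_{jm}}{\sqrt{\nu_j}},\qquad b_{jm}=\frac{X_{jm}+Y_{jm}-\nu_j}{\sqrt{\nu_j}},\qquad\Phi=\sum_{j=1}^J\sum_{m=0}^ka_{jm}\prod_{n\ne m}b_{jn}.
\]
By (F3), with probability tending to $1$ under both laws, every neuron's cluster can be read from its total count. On that event $\Phi$ agrees with a fixed function of the profile.

Under $\bigotimes Q$, the mean of $\Phi$ is zero. Under $\bigotimes P$, only $m=0$ contributes, because $z_0=0$. The mean is then $J\beta\,k!/(2k)^k\ge J\beta(2e)^{-k}$. Every $a_{jm}$ and $b_{jm}$ has second moment at most $3$. So both variances are at most $J(k+1)^23^{k+1}$. The squared ratio of mean to standard deviation is at least
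\[
\frac{100^k}{3(k+1)^2(12e^2)^k},
\]
which tends to infinity. Hence $V(t)\to1$, and $t_*\le t$ for large $k$.

\emph{The histograms stay close for much longer.} Let $0<L\le k/1000$, and consider duration $Lt$. Write $\chi^2=\sum(\Lambda_1-\Lambda_0)^2/\Lambda_0$. Use subadditivity over clusters, and keep only the neuron $m=0$ in each denominator. By (F4),
\[
H(Lt)\le\chi^2\le J\sum_{m,n}e^{Lz_mz_n}\big(e^{L\beta^2c_mc_n}-1\big).
\]
We have $|e^y-1-y|\le y^2$ for $|y|\le1$. Together with the vanishing moments, this gives, for large $k$,
\[
\chi^2\le J\beta^2L\sum_{i\ge k}\frac{L^i}{i!}+J\beta^4L^2e^L\le2L(e/10)^k+10^{-2k}L^2e^L\le L\,2^{-k}.
\]
At durations $s\ge kt/1000$ we use $\min\{1,H(s)\}\le1$. The two ranges together give $\D\le1000/(kt)$. Hence $t_*\le t\le C/(\D\log d)$. Corollary \ref{cor:tstar} and $t_*\le d^5$ give $\D\ge d^{-C}$.

Finally, let $f$ be bounded. Let $\tilde f$ be $f$ minus its conditional mean given the total count under fair colouring. The totals have the same law in both situations, so the two means of the readout differ by $\sum\tilde f(\Lambda_1-\Lambda_0)$. Its variance under $\bigotimes Q$ is at least $\sum\tilde f^2\Lambda_0$. By Cauchy--Schwarz, the squared difference of means is at most $\chi^2\le k2^{-k}$ times that variance. This holds for all durations up to $kt/1000\ge ct_*\log d$. \hfill\IEEEQEDclosed

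\section{Proof of Proposition \ref{prop:red}}\label{app:red}
\emph{Lower bound.} Take a policy that is reliable on $(p,q)$, and let $s>12\max_iE_i\tau$. Let $\mathcal E_i$ be the event that it declares $i$ by time $s$. Under hypothesis $i$, this event has probability at least $1-\alpha-1/12\ge5/12$. Now run the policy on a display in which every location has rate vector $r/2$. The events $\mathcal E_i$ are disjoint, so one of them has probability at most $1/3$. Fix that $i$.

The first $s$ time units of the search can be simulated from a profile of duration $Ws$. List its pairs in uniformly random order, and give every spike an independent uniform time in $[0,Ws]$. Use one block of length $s$ of the first colour for location $i$. Use $W-1$ disjoint blocks of the second colour for the other locations. Under $\bigotimes P$ this reproduces hypothesis $i$, and under $\bigotimes Q$ it reproduces the display with equal rates. Thus $V(Ws)\ge1/12$, and $t_*\le Ws$.

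\emph{Upper bound.} Let $t=2t_*$. Choose a set $\mathcal E$ of profiles whose probability under $\bigotimes P^t$ exceeds that under $\bigotimes Q^t$ by at least $1/12$. A \emph{trial} on an ordered pair of locations uses two independent samples of duration $t$ from the pair, and recolours the second by fair coins. Its outcome is
\[
\xi=1\{\text{first profile}\in\mathcal E\}-1\{\text{recoloured profile}\in\mathcal E\}.
\]
If the two locations have equal rate vectors, whatever these are, then $E\xi=0$. If they have rate vectors $(p,q)$, then $E\xi\ge1/12$.

Let $b=\lceil C\log(W/\alpha)\rceil$. In round $n=1,2,\dots$, fixate each location once, for time $2bnt$. Consider the ordered pairs $(i,i+1)$ and $(i,i+2)$, with indices modulo $W$. Flag a pair if either of the following holds:
\begin{itemize}
\item the mean of its $bn$ trials exceeds $1/24$;
\item for some neuron, the square roots of the two counts in this round differ by more than $2(\sqrt n+b+\log d)^{1/2}$.
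\end{itemize}
Stop as soon as both pairs of some location $i$ are flagged in the same round, and declare such an $i$.

A wrong declaration requires a flag on a pair with equal rate vectors. By Hoeffding's inequality and (F3), the probability that this ever happens is at most
\[
2W\sum_{n\ge1}\big(e^{-bn/1152}+32e^{-b-\sqrt n}\big)\le\alpha .
\]
For any pair of distinct rate vectors, the second rule flags both pairs of the oddball with probability tending to $1$. So the policy stops almost surely, and it belongs to $\Pi(\alpha)$.

On $(p,q)$, the first rule ends each round that is reached with probability at least $1/2$. The expected time is at most $\sum_n2^{1-n}\cdot2Wbnt=8Wbt$. The expected number of rounds is at most $2$. \hfill\IEEEQEDclosed

\section{Proof of Proposition \ref{prop:kappa}}\label{app:kappa}
Write $\lambda_m=tr_m$, $\varepsilon_m=\Delta_m/r_m$ and $y=t\kappa$. Code the colours as $\pm1$. Under $P_m^t$, given the total count, the colours are independent with mean $\varepsilon_m$. By the definition of $\kappa$,
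\begin{equation}\label{eq:kap}
\Big(\sum_m\lambda_m^k\varepsilon_m^s\Big)^2\le y^k\,k!\sum_m\lambda_m^k\qquad(1\le s\le k),
\end{equation}
with equality for a maximising pair $(k,s)$.

\emph{Upper bound.} This is a moment calculation in the manner of \cite{Val}. Let $t\le1/(8\kappa+\rmax)$, so that $y\le1/8$ and $\lambda_m\le1$. Put $g_{k,s}=\sum_me^{-\lambda_m}\lambda_m^k\varepsilon_m^s/k!$. Parseval's identity on $\{\pm1\}^k$ gives
\[
H(t)\le\sum\frac{(\Lambda_1^t-\Lambda_0^t)^2}{\Lambda_0^t}=\sum_{k\ge1}\sum_{s=1}^k\binom ks\frac{g_{k,s}^2}{g_{k,0}} .
\]
Expand $e^{-\lambda_m}$ in its power series. Then use (\ref{eq:kap}), $\lambda_m\le1$ and $(k+i)!\le2^{k+i}k!\,i!$ to get
\[
k!\,|g_{k,s}|\le\Big((2y)^kk!\sum_m\lambda_m^k\Big)^{1/2}\sum_{i\ge0}\frac{(2y)^{i/2}}{\sqrt{i!}}\le2\Big((2y)^kk!\sum_m\lambda_m^k\Big)^{1/2}.
\]
Also $k!\,g_{k,0}\ge e^{-1}\sum_m\lambda_m^k$. Hence $H(t)\le4e\sum_{k\ge1}(4y)^k\le32e\,t\kappa$. For larger $t$, we have $\min\{1,H(t)\}/t\le8\kappa+\rmax$.

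\emph{Lower bound.} Take a maximising $(k,s)$. For one neuron, let $f$ be the sum, over ordered $k$-tuples of distinct spikes, of the product of the first $s$ colours. Its mean is $\lambda_m^k\varepsilon_m^s$ under $P_m^t$ and zero under $Q_m^t$. If the total count is $K$, then $|f|\le K(K-1)\cdots(K-k+1)$. So, under either law,
\[
Ef^2\le k!\,\lambda_m^k\sum_{i=0}^k\binom ki\frac{\lambda_m^i}{i!}\le k!\,\lambda_m^k\,2^ke^{t\rmax}.
\]
By (F2) and equality in (\ref{eq:kap}), $H(t)\ge\frac14(y/2)^ke^{-t\rmax}$. Take $t=2/\kappa$ in (\ref{eq:D}). \hfill\IEEEQEDclosed

\end{document}
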